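\documentclass[12pt]{amsart}
\usepackage{amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\Dom}{\operatorname{Dom}}
\newcommand{\Spec}{\operatorname{Spec}}
\newcommand{\ess}{\mathrm{ess}}
\newcommand{\Qt}{\ensuremath{(\tilde{\mathrm Q})}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Sharp Stability of Quadratic Projection Methods]
{Sharp Stability of Quadratic Projection Methods in the Essential Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We extend the stability theorem of Boulton and Strauss \cite{bs1} from discrete eigenvalues to arbitrary points of the spectrum. We also find the exact order, in terms of the dimension, of the errors which the quadratic method tolerates at embedded eigenvalues, at eigenvalues on a band edge, and at isolated eigenvalues of infinite multiplicity.
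\end{abstract}

\maketitle

\section{Introduction}

\subsection{The quadratic method}
Consider a self-adjoint operator $A$ on a Hilbert space $\mathcal H$ and an $n$-dimensional subspace $\cL\subset\Dom(A)$. Define operators on $\cL$ by
\[
\langle A_0u,v\rangle=\langle Au,Av\rangle,\qquad
\langle A_1u,v\rangle=\langle Au,v\rangle,\qquad A_2=I,
\]
and regard them as matrices in an orthonormal basis. The Galerkin method computes the eigenvalues of $A_1$, and these may accumulate at points outside $\Spec(A)$. The quadratic method, which originates in \cite{da}, \cite{sh1} and \cite{lesh}, uses the pencil $M(z)=A_0-2zA_1+z^2A_2$ and the problem
\[
(\mathrm Q)\qquad\text{find }\zeta\in\C\text{ with }\det M(\zeta)=0.
\]
It does not pollute, because $\Re\zeta$ is always within $|\Im\zeta|$ of $\Spec(A)$.

In a computation one only has matrices $\tilde A_p$ with $\|\tilde A_p-A_p\|\le\varepsilon_p$, $p=0,1,2$. With $\tilde M(z)=\tilde A_0-2z\tilde A_1+z^2\tilde A_2$, the problem actually solved is
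\[
\Qt\qquad\text{find }\zeta\in\C\text{ with }\det\tilde M(\zeta)=0.
\]
We call the errors \emph{Hermitian} if the three matrices $\tilde A_p$ are Hermitian.

\subsection{Earlier results on convergence}
Boulton and Strauss showed that \Qt{} is also free of pollution, up to an explicit correction \cite[Theorem~3]{bs1}. Their main theorem concerns convergence. Let $\lambda$ be an eigenvalue, and let $\cL_n$ be $n$-dimensional subspaces, with orthogonal projections $\Pi_n$ and matrices $A_p^{(n)}$, such that
\[
(\mathrm H)\qquad A_p^{(n)}\Pi_nu\to\lambda^{2-p}u
\quad\text{for }p=0,1,2\text{ and }u\in\ker(A-\lambda).
\]
Suppose that $\lambda$ is \emph{discrete}, at distance $d$ from the rest of the spectrum, and that $0<\delta<d/4$. By \cite[Theorem~5]{bs1}, if $n$ is large and the $\varepsilon_p$ are below thresholds independent of $n$, then \Qt{} has a solution within $\delta$ of $\lambda$ and none in $\delta<|z-\lambda|\le d/4$.

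For exact coefficients and discrete eigenvalues, multiplicities were later counted in \cite{bs2} and optimal rates were found in \cite{st}; see also \cite{bh}. Much less is known about the essential spectrum. Shargorodsky \cite{sh2} showed that (Q) can miss part of it. In the positive direction, let
\[
F_{\cL}(\lambda)=\min_{0\ne u\in\cL}\frac{\|(A-\lambda)u\|}{\|u\|}.
\]
According to \cite[Proposition~2]{bs2}, solutions of (Q) converge to $\lambda$ if $A$ is bounded and $F_{\cL_n}(\lambda)^{1/(2n)}\to0$. This asks for superexponential accuracy, and does not provide for errors in the coefficients.

\subsection{Stability beyond the discrete spectrum}
In Section~\ref{sec2} we prove a stability theorem which applies at every point of the spectrum and contains \cite[Theorem~5]{bs1}. It implies that solutions of \Qt{} converge to $\lambda$ whenever $F_{\cL_n}(\lambda)=o(n^{-1})$ and $\varepsilon_p=o(n^{-2})$, for any self-adjoint $A$. Larger errors are allowed next to a spectral gap. The tolerances are as follows.
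\begin{center}
\medskip
\begin{tabular}{l|c|c}
Eigenvalue&Arbitrary errors&Hermitian errors\\ \hline
discrete \cite{bs1}&$1$&$1$\\
isolated, infinite multiplicity&$(\log n)^{-3}$&$(\log n)^{-2}$\\
at the edge of a band&$(\log n)^2\,n^{-2}$&$(\log n)^2\,n^{-2}$\\
inside a band&$n^{-2}$&$n^{-2}$
\end{tabular}
\medskip
\end{center}
In Section~\ref{sec3} we show that each of the last three rows is optimal for \emph{every} operator on a separable space having such an eigenvalue and at least three points of essential spectrum. Errors of any larger order can remove all solutions from a fixed disc about $\lambda$, although (H) holds and $\cL_n$ contains an exact eigenvector. Section~\ref{sec4} returns to the example studied in \cite{bs1}.

\section{Stability of Convergence at an Arbitrary Point}\label{sec2}

Fix $\lambda\in\R$, put $F=F_\cL(\lambda)$ and take any $d>F$. Let $m$ be the number of eigenvalues of $M(\lambda)$ in $[0,d^2)$, counting multiplicity, and let $\eta^2$ be the largest of them. The smallest is $F^2$. By the min-max principle,
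\[
1\le m\le\min\{n,\ \operatorname{rank}\mathbf 1_{(\lambda-d,\lambda+d)}(A)\}.
\]
We write
\begin{gather*}
\varepsilon=\varepsilon_0+2(|\lambda|+d)\varepsilon_1+(|\lambda|+d)^2\varepsilon_2,\\
\sigma=\sqrt{F^2+\varepsilon},\qquad \ell=10+\log_2m.
\end{gather*}

\begin{theorem}\label{main}
There is an absolute constant $C_0$ such that \Qt{} has a solution with $|\zeta-\lambda|\le\delta$ in each of the following situations.
\begin{itemize}
\item[(a)] $\delta=C_0m\sigma\le d/4$.
\item[(b)] One of the intervals $(\lambda-d,\lambda)$, $(\lambda,\lambda+d)$ is disjoint from $\Spec(A)$, and $\delta=C_0m\sigma/\ell\le d/4$.
\item[(c)] Both intervals are disjoint from $\Spec(A)$ and $\delta\le d/(4\ell)$, where $\delta=50\sqrt{F^2+\ell\varepsilon}$ for arbitrary errors and $\delta=50\sigma$ for Hermitian errors.
\item[(d)] $\delta=4\eta+\sqrt\varepsilon<d/2$. Here there are exactly $2m$ such solutions, counting multiplicity, and none with $\delta<|\zeta-\lambda|\le d/2$.
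\end{itemize}
\end{theorem}

\begin{remark}
Let $\lambda$ be discrete, at distance $d$ from the rest of the spectrum. Condition (H) gives $\Pi_nu\to u$ and $(A-\lambda)\Pi_nu\to0$ on the eigenspace. Hence $m$ is eventually the multiplicity of $\lambda$ and $\eta\to0$, so (d) gives \cite[Theorem~5]{bs1} with explicit thresholds. Part (d) is elementary and is close to the results of \cite{bs2} and \cite{st} for exact coefficients. The substance of the theorem lies in (a)--(c).
\end{remark}

We prove the theorem after three lemmas. The plan is to show that the absence of solutions gives an exponential bound on $\tilde M(z)^{-1}$, and then to improve this bound by the maximum principle. This plan comes from the theory of resonances, see Tang and Zworski \cite{tz}. In our setting there is no half-plane in which the inverse is bounded a priori, and Lemma~\ref{flat} takes the place of such a bound. A precedent for the factor $m$ in (a) is the estimate of Davies and Simon \cite{ds}, linear in the dimension, for approximate eigenvalues of a contraction on the unit circle.

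For a unit vector $u\in\cL$ we have $\langle M(z)u,u\rangle=(z-z_u)(z-\overline{z_u})$, where $|z_u-x|=\|(A-x)u\|$ for all real $x$. Therefore
\begin{equation}\label{scalar}
|\langle M(z)u,u\rangle|\ge\big(\|(A-x)u\|-|z-x|\big)^2,\qquad x\in\R,\ z\in\C.
\end{equation}
Let $E(z)=\tilde M(z)-M(z)$. For $|z-\lambda|\le d$ we have $\|E(z)\|\le\varepsilon$. If the errors are Hermitian, then $\Im E(x+iy)=2y\big(x(\tilde A_2-A_2)-(\tilde A_1-A_1)\big)$, so in the same disc
\begin{equation}\label{herm}
\|\Im E(z)\|\le2\varepsilon|\Im z|/d.
\end{equation}

If $\sigma=0$, then $\lambda$ solves \Qt. To prove (a)--(c), we assume that $\sigma>0$ and that there is no solution in $|z-\lambda|\le\delta$. Replace $A$ by $(A-\lambda)/\delta$ and $\tilde M(z)$ by $\delta^{-2}\tilde M(\lambda+\delta z)$. This divides $F,\sigma,d,\sqrt\varepsilon$ by $\delta$, and preserves $m$ and the bounds on $E$. For $C_0$ large we arrive at the following \emph{standing assumptions}:
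\[
\lambda=0,\quad\delta=1,\quad d\ge4,\quad\sigma\le\tfrac1{50},\quad
R(z):=\tilde M(z)^{-1}\text{ exists for }|z|\le1.
\]
In (b) we also assume, by a reflection, that the gap is $(-d,0)$. As $F^2$ is an eigenvalue of $M(0)$,
\begin{equation}\label{large}
\|R(0)\|\ge\sigma^{-2}.
\end{equation}

The first lemma is a form of Lehmann's inclusion principle \cite{le}.

\begin{lemma}\label{leh}
There are $t_1,\dots,t_m\in\R$ such that, for real $|x|\le1/2$ and $0<s\le1$, the matrix $M(x)$ has at most $\#\{j:|t_j-x|<s\}$ eigenvalues below $s^2$.
\end{lemma}
\begin{proof}
Choose $a\in(3,4)$ with $A_1+a$ invertible. Then $[u,v]=\langle(A+a)u,(A+a)v\rangle$ is an inner product on $\cL$, and $[Tu,v]=\langle u,(A+a)v\rangle$ defines an operator $T$ which is self-adjoint with respect to it. The vector $(A+a)Tu$ is the orthogonal projection of $u$ onto $(A+a)\cL$, so $[Tu,Tu]\le\|u\|^2$. If $\alpha=a+x-s\ge0$ and $\beta=a+x+s$, then
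\begin{align*}
\|(A-x)u\|^2-s^2\|u\|^2&=[u,u]-(\alpha+\beta)[Tu,u]+\alpha\beta\|u\|^2\\
&\ge[(I-\alpha T)(I-\beta T)u,u],
\end{align*}
with equality when $\alpha=0$. Associate the point $t=\vartheta^{-1}-a$ to each positive eigenvalue $\vartheta$ of $T$. The number of eigenvalues of $M(x)$ below $s^2$ is then at most the number of these points in $(x-s,x+s)$. Equality holds for $x=0$ and $s=a$, so at most $m$ of the points lie in $(-a,a)$. List these, and add arbitrary points if there are fewer than $m$.
\end{proof}

\begin{lemma}\label{exp}
Let $\Lambda=117m$. Then $\|R(z)\|\le e^{\Lambda}$ for $|z|\le1/2$.
\end{lemma}
\begin{proof}
Let $s_1(x)\le s_2(x)\le\dots$ be the singular values of $\tilde M(x)$. We first find $x\in[-1/2,1/2]$ with
\begin{equation}\label{good}
\sum_{j=1}^m\log^+\frac1{s_j(x)}\le9m.
\end{equation}
In (b) and (c) take $x=-1/2$, for which $M(x)\ge1/4$ and $s_j(x)\ge1/8$. In (a), let $d_1\le\dots\le d_m$ be the distances from $x$ to the points $t_j$. The integral of $\sum_j\log^+(1/d_j)$ over $x\in\R$ is $2m$, so this sum exceeds $4m$ on a set of measure at most $1/2$. Also $d_1<1/(8m)$ on a set of measure at most $1/4$. Take $x$ outside both sets. Since $\varepsilon\le(C_0m)^{-2}\le1/(128m^2)$, Lemma~\ref{leh} gives
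\[
s_j(x)\ge\min\{1,d_j\}^2-\varepsilon\ge\tfrac12\min\{1,d_j\}^2,\qquad j\le m,
\]
and \eqref{good} follows.

Let $P$ be the spectral projection of $A_0$ for $[0,d^2)$, which has rank $m$, and put $M_+(z)=\tilde M(z)+16P$. For a unit vector $u$, the quadratic $\langle(M(z)+16P)u,u\rangle$ has conjugate roots of modulus at least $4$. Hence $\|M_+(z)^{-1}\|\le(9-\varepsilon)^{-1}\le1/8$ for $|z|\le1$. Put
\[
X=RM_+=I+16RP,\qquad\text{so that}\qquad X^{-1}=I-16M_+^{-1}P.
\]
We have $\|X^{-1}\|\le3$. At most $m$ singular values of $X^{-1}$ exceed $1$, because it is the identity on $\ker P$. Thus $|\det X|\ge3^{-m}\max\{1,\|X\|\}$. Since $\|R\|\le\|X\|$, the harmonic function $h=\log|\det X|+m\log3$ satisfies $h\ge\log^+\|R\|$ in the unit disc. At the point $x$ of \eqref{good}, Weyl's determinant inequality gives
\[
h(x)\le m\log3+\sum_{j=1}^m\log\Big(1+\frac{16}{s_j(x)}\Big)\le m\log51+9m\le13m.
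\]
By Harnack's inequality, $h(z)\le3h(0)\le9h(x)$ for $|z|\le1/2$.
\end{proof}

Approximate eigenvectors of $A$ at separated real points are nearly orthogonal. Consequently $R$ must vary rapidly near a real point where it is large. The next lemma makes this precise.

\begin{lemma}\label{flat}
Let $D\subset\{|z|<1\}$ be a closed disc with real centre $x_0$ and radius $\rho$. Let $\psi:D\to\R$ satisfy $\psi\ge-a$ and $|\psi-\Re\phi|\le a$, where $\phi$ is holomorphic and $a\ge0$. If $V=e^{-\psi}\|R\|$ attains its maximum over $D$ at $x_0$, and $V(x_0)\ge\sigma^{-2}$, then $\rho\le40e^{9a/2}\sigma$.
\end{lemma}
\begin{proof}
Put $f=e^{-\phi}R$, $f_0=\|f(x_0)\|$ and $K=e^{3a}$. Then $f_0\ge e^{-a}V(x_0)$, so on $D$ we have $\|f\|\le Kf_0$ and $|e^{-\phi}|\le e^{2a}\le K\sigma^2f_0$. Let $x_1=x_0+\rho/(4K)$. The Schwarz lemma gives $\|f(x_1)-f(x_0)\|\le f_0/2$.

Take a unit vector $g$ with $\|f(x_0)g\|=f_0$ and set $u_j=f(x_j)g/f_0$ for $j=0,1$. Then $\|u_0\|=1$, $\|u_1-u_0\|\le1/2$ and $\|\tilde M(x_j)u_j\|\le K\sigma^2$. Hence
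\[
\|(A-x_j)u_j\|^2=\langle M(x_j)u_j,u_j\rangle\le K\sigma^2\|u_j\|+\varepsilon\|u_j\|^2\le4K\sigma^2.
\]
In the identity
\[
(x_1-x_0)\langle u_0,u_1\rangle=\langle(A-x_0)u_0,u_1\rangle-\langle u_0,(A-x_1)u_1\rangle
\]
the left side has modulus at least $\rho/(8K)$, and the right side at most $5\sqrt K\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We write $z=x+iy$ and $r=|z|$. Recall that $\log\|R\|$ is subharmonic.

\smallskip
(a) Let $\psi=16\Lambda(x^2-y^2+|y|)$ and $V=e^{-\psi}\|R\|$ on the disc $r\le1/2$. There $\psi\ge16\Lambda r^2$, so $V\le1$ for $r\ge1/4$ by Lemma~\ref{exp}. By \eqref{large}, $V(0)\ge\sigma^{-2}>1$. As $\log V$ is subharmonic off the real axis, $V$ attains its maximum at a real $x_0$ with $|x_0|<1/4$. Lemma~\ref{flat}, with $\rho=1/(16\Lambda)$, $\phi=16\Lambda z^2$ and $a=1$, bounds $m\sigma$ below by a positive absolute constant. But $m\sigma=1/C_0$, which is a contradiction for $C_0$ large.

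\smallskip
(b) Define $\kappa>0$ by $\kappa e^\kappa=300\Lambda$, and let $\rho=e^{-\kappa}=\kappa/(300\Lambda)$. Then $\kappa>8$ and $\kappa\ge\frac12\log(300\Lambda)\ge\ell/3$. Since $\sigma=\ell/(C_0m)$, the ratio $\sigma/\rho$ is as small as we please if $C_0$ is large. With the principal logarithm, define a continuous function $\psi$, harmonic off $[0,\infty)$, by
\begin{align*}
\rho\,\psi(z)&=\Re\big[z\log(-z)+\kappa(z-z^2)\big]\\
&=x\log(r/\rho)+|y|\,|\arg(-z)|+\kappa(y^2-x^2).
\end{align*}
We claim that, on $\Omega=\{r\le1/2,\ |z+2|\ge2-\rho\}$,
\begin{equation}\label{bar}
|\psi|\le14\ \text{ if }r\le3\rho,\qquad
\psi\ge0\ \text{ if }r\ge3\rho,\qquad
\psi\ge\Lambda\ \text{ if }r\ge\tfrac14.
\end{equation}
For $r\le3\rho$ we have $|\psi|\le3\log3+3\pi+9\kappa\rho\le14$. Now let $r\ge3\rho$.

If $x<0$, the definition of $\Omega$ gives $|x|\le\rho+r^2/4\le r/2$. Hence $|y|\,|\arg(-z)|\ge r/2$, $y^2-x^2\ge r^2/2$ and $|x|\log(r/\rho)\le r/2+\kappa r^2/4$. Thus $\rho\psi\ge\kappa r^2/4$, which is at least $\kappa/64$ for $r\ge1/4$.

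If $x\ge0$, then $\rho\psi\ge x(\log(r/\rho)-\kappa r)\ge0$, because the bracket is concave in $r$ and positive at $r=3\rho$ and $r=1/2$. For $r\ge1/4$ we also have
\[
\rho\psi\ge x\log r+\kappa(x-2x^2+r^2)\ge-e^{-1}+\kappa/16\ge\kappa/64.
\]
As $\kappa/(64\rho)\ge\Lambda$, this proves \eqref{bar}.

Let $V=e^{-\psi}\|R\|$ on $\Omega$. Again $V(0)\ge\sigma^{-2}$, and $V\le1$ for $r\ge1/4$. Since $(-4,0)$ contains no spectrum, $\|(A+2)u\|\ge2\|u\|$. On the arc $|z+2|=2-\rho$, \eqref{scalar} therefore gives $\|R\|\le(\rho^2-\varepsilon)^{-1}$, and so $V\le2e^{14}\rho^{-2}<\sigma^{-2}$. By the maximum principle, $V$ attains its maximum over $\Omega$ at some $x_0\in[0,1/4)$.

The disc of radius $\rho$ about $x_0$ lies in $\Omega$. If $x_0\le2\rho$, take $\phi=0$. Otherwise take $\phi=\rho^{-1}[z\log z+\kappa(z-z^2)]$, for which $\psi-\Re\phi=\pi|y|/\rho$. In both cases Lemma~\ref{flat} applies with $a=14$, and contradicts the smallness of $\sigma/\rho$.

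\smallskip
(c) Now $d\ge4\ell$. For either type of error, using \eqref{herm} in the Hermitian case,
\[
\|E(z)\|\le\frac1{2500},\qquad\|\Im E(z)\|\le\frac1{2500\,\ell}\qquad(r\le1/2).
\]
For a unit vector $u$ write $\langle M(z)u,u\rangle=z^2+\xi$, where $\xi=\|Au\|^2-2z\langle Au,u\rangle$. The two gaps give $|\langle Au,u\rangle|\le\|Au\|^2/d$. Hence, for $r\le1/2$, either $\xi=0$ or $|\arg\xi|\le\arcsin(1/d)\le1/\ell$.

Write $z=\pm ire^{i\theta}$ with $|\theta|\le\pi/2$, and let $1/8\le r\le1/2$. If $\theta\ge1/\ell$, then $\Im(e^{-i\theta}\xi)\le0$ and
\[
\Im\big(e^{-i\theta}\langle\tilde M(z)u,u\rangle\big)\le-r^2\sin\theta+\frac{2\theta}{2500}\le-\frac\theta{110}.
\]
Negative $\theta$ is treated symmetrically, so
\begin{equation}\label{side}
\|R(z)\|\le110/|\theta|\qquad\text{for }1/\ell\le|\theta|\le\pi/2.
\end{equation}
For the remaining angles put $r=e^s/4$. On the rectangle $|s|\le\log2$, $|\theta|\le1/\ell$ we have
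\[
\log\|R\|\le\log(110\ell)+\Lambda\,\frac{\cosh(\ell s)\cos(\ell\theta)}{\cosh(\ell\log2)\cos1}.
\]
Indeed, the right side is harmonic, and the inequality holds on the boundary by \eqref{side} and Lemma~\ref{exp}. Since $\cosh(\ell\log2)\ge512m$, the last term is less than $\log2$ at $s=0$. Thus $\|R\|\le220\ell$ for $r=1/4$ and $|\theta|\le1/\ell$.

On the circle $r=1/4$ we have $|1+16z^2|\le2|\theta|$. So $\|(1+16z^2)R(z)\|\le440$ on the whole circle, and $\|R(0)\|\le440$. This contradicts \eqref{large}.

\smallskip
(d) We drop the standing assumptions, except for $\lambda=0$. Let $P$ be the spectral projection of $A_0$ for $[0,d^2)$, and let $M_0(z)$ be the block diagonal part of $M(z)$ relative to $P$. By \eqref{scalar}, the determinant of its first block has all its $2m$ zeros in $r\le\eta$, and that of the second has none in $r<d$. For $\delta<r\le d/2$, \eqref{scalar} also gives $\|M_0(z)^{-1}\|\le(r-\eta)^{-2}$. Since $\|A_1P\|\le\eta$,
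\[
\|\tilde M(z)-M_0(z)\|\le2r\eta+\varepsilon<(r-\eta)^2.
\]
Every convex combination of $M_0(z)$ and $\tilde M(z)$ is therefore invertible on this annulus. The argument principle completes the proof.
\end{proof}

\section{Optimality of the Tolerances}\label{sec3}

In this section $\mathcal H$ is separable and $\lambda$ is an eigenvalue of one of three types. To each type we attach a tolerance $\tau(n)$.
\begin{itemize}
\item[(I)] $\lambda$ is an interior point of $\Spec(A)$. Put $\tau(n)=n^{-2}$.
\item[(II)] For some $d>0$, the set $\Spec(A)\cap[\lambda-d,\lambda+d]$ is $[\lambda,\lambda+d]$ or $[\lambda-d,\lambda]$. Put $\tau(n)=(\log n)^2n^{-2}$.
\item[(III)] $\lambda$ is isolated and has infinite multiplicity, and $\Spec_\ess(A)$ has at least three points. Put $\tau(n)=(\log n)^{-3}$ for arbitrary errors and $\tau(n)=(\log n)^{-2}$ for Hermitian errors.
\end{itemize}

\begin{theorem}\label{sharp}
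Let $\lambda$ be of type (I), (II) or (III). Fix either class of errors, and in dimension $n$ take $\varepsilon_0=\varepsilon_1=\varepsilon_2=\gamma_n$.
\begin{itemize}
\item[(a)] If $F_{\cL_n}(\lambda)^2+\gamma_n=o(\tau(n))$, then for every choice of errors there are solutions $\zeta_n$ of \Qt, for large $n$, with $\zeta_n\to\lambda$.
\item[(b)] If $\gamma_n/\tau(n)\to\infty$, then there are $\delta>0$, subspaces $\cL_n$ satisfying (H) and $F_{\cL_n}(\lambda)=0$, and a choice of errors, such that \Qt{} has no solution in $|z-\lambda|<\delta$ for any large $n$.
\end{itemize}
\end{theorem}

The subspaces in (b) are not claimed to be nested or to exhaust $\mathcal H$. We obtain them by embedding matrix models into $A$. Following Shargorodsky \cite[Section~2]{sh2}, we control the roots by using pencils
\[
M_Z(z)=(z-Z^*)(z-Z)=Z^*Z-2z\Re Z+z^2
\]
in which $Z$ has a single eigenvalue. The use of triangular Toeplitz matrices and the dilation \eqref{dil} also come from that paper. Our task is to reach the exact orders $\tau(n)$, with an exact eigenvector in the subspace.

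Let $0\in\Sigma\subset\R$. A pencil $B_0-2zB_1+z^2$ on a finite-dimensional Hilbert space $\cK$ is \emph{$\Sigma$-admissible} if $B_1$ and $B_0$ are the compressions to $\cK$ of $H$ and $H^2$, where $H$ is a Hermitian matrix on a larger finite-dimensional space with $\Spec(H)\subset\Sigma$. It is \emph{exact} if, in addition, $B_0$ is singular. This means that $\cK$ contains a null vector of $H$. Admissibility is preserved by compressions and direct sums. It is therefore preserved by convex combinations, through the isometry $u\mapsto(\sqrt t\,u,\sqrt{1-t}\,u)$. Distances between pencils refer to the norms of their coefficients.

\begin{lemma}\label{round}
If a $\Sigma$-admissible pencil satisfies $\|B_0u\|,\|B_1u\|\le h$ for a unit vector $u$, then it is within $2h$ of an exact $\Sigma$-admissible pencil.
\end{lemma}
\begin{proof}
Take the direct sum of its compression to $u^\perp$ and the pencil $z^2$ on $\C u$. The new coefficients are $QB_pQ$ with $Q=I-uu^*$, and $\|B_p-QB_pQ\|\le2\|B_pu\|$.
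\end{proof}

The next lemma serves for types (I) and (II). It uses the standard IMS localisation identity, and a fast decreasing polynomial in the sense of \cite{it}.

\begin{lemma}\label{avg}
Let $\omega\in\{i,1\}$ and let $N$ be a large power of $2$. There are an operator $Z$ and a unit vector $u$, on a space of dimension $O(N)$ if $\omega=i$ and $O(N\log N)$ if $\omega=1$, such that
\begin{gather}
\Spec(Z)=\{\omega\},\quad\|Z-\omega\|\le1,\quad(\Re Z)^2\le Z^*Z+(6\pi/N)^2,\label{z1}\\
N^{-1}\|Zu\|+\|Z^2u\|+\|Z^*Zu\|+\|\Re(\bar\omega Z)u\|=O(N^{-2}).\label{z2}
\end{gather}
\end{lemma}
\begin{proof}
Let $S$ be the nilpotent shift $(S\chi)_j=\chi_{j+1}$ on $\C^k$, where $k$ will be chosen below. Put $Y=\omega(I-S)$, $T=N/6$ and $s(t)=\sin(\pi t/T)$. The space
\[
\cK=\{s(t)e^{itY}\chi:\chi\in\C^k\}\subset L^2(0,T;\C^k)
\]
is invariant under the pointwise action of $Y$. Let $Z$ be the restriction of this action to $\cK$. The first two properties in \eqref{z1} are clear. For $v=sf\in\cK$ we have $-iv'=Zv-is'f$. Integration by parts gives
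\[
\|v'\|^2=\|Zv\|^2-\int_0^Tss''\|f\|^2dt=\|Zv\|^2+(\pi/T)^2\|v\|^2.
\]
Moreover $\langle-iv',v\rangle$ is real, so it equals $\Re\langle Zv,v\rangle$. Thus $\Re Z$ is the compression of $-i\,d/dt$ to $\cK$, and $\|(\Re Z)v\|\le\|v'\|$. This proves \eqref{z1}.

Let $D_a(\theta)=a^{-1}\sum_{j=0}^{a-1}e^{ij\theta}$, so that $|D_a(\theta)|\le\min\{1,\pi/(a|\theta|)\}$ on $[-\pi,\pi]$. Put $q=1$ if $\omega=i$, and
\[
q=\prod_{a=1,2,4,\dots,N}D_{8a}^{N/a}\qquad\text{if }\omega=1.
\]
In the second case, for $1/N\le|\theta|\le\pi$ one of the indices satisfies $1\le a|\theta|\le\pi$. Hence
\begin{equation}\label{fast}
|q(\theta)|\le2^{-N/a}\le2^{-N|\theta|/\pi}\le e^{-T|\theta|}.
\end{equation}
Define $\chi$ by $\sum_j\chi_je^{ij\theta}=p(\theta):=e^{i(N+1)\theta}D_N(\theta)^3q(\theta)$, and let $k$ be the degree of $p$. Then $k$ has the required order. The vector $\chi$ is a probability distribution on $\{N+1,\dots,k\}$. It is a shifted convolution of uniform distributions, with variance at most $3N^2+\sum_a(N/a)(8a)^2=O(N^2)$. Therefore $|p(\theta)|\ge1/2$ for $|\theta|\le c/N$, with an absolute $c>0$.

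Let $U$ be the bilateral shift $(U\chi)_j=\chi_{j+1}$ on $\ell^2(\mathbb Z)$. Put $\hat Y=\omega(I-U)$ and $g(t)=e^{it\hat Y}\chi$ for $0\le t\le T$. The Fourier series with coefficients $g(t)$ is $p(\theta)\exp(it\omega(1-e^{-i\theta}))$. The modulus of the exponential lies between $e^{-T|\theta|}$ and $e^{T|\theta|}$, and is at most $1$ if $\omega=i$. By \eqref{fast}, the series is bounded by $2|D_N|^3$ in both cases. Parseval's identity now gives, uniformly in $t$,
\begin{equation}\label{pars}
\|g(t)\|^2\ge c'/N,\qquad\|\hat Y^jg(t)\|^2=O(N^{-2j-1}),\quad j=1,2.
\end{equation}
Also $2\Re(\bar\omega\hat Y)=\hat Y^*\hat Y$, and $\|\hat Y^*\hat Yg\|=\|\hat Y^2g\|$ by normality.

Since $g(t)=e^{it\omega}e^{-it\omega U}\chi$, its entries with index above $k$ vanish. Those with index at most $1$ have total norm at most
\[
\sum_{j\ge N}T^j/j!\le e^{eT-N}\le e^{-N/2}.
\]
The vector $f(t)=e^{itY}\chi$ is the restriction of $g(t)$ to $\{1,\dots,k\}$. Hence $Yf$, $Y^2f$, $Y^*Yf$ and $\Re(\bar\omega Y)f$ agree, up to $O(e^{-N/2})$, with the restrictions of the same expressions in $\hat Y$ and $g$. Finally, $Z^*$ is the compression of $Y^*$ to $\cK$. So \eqref{pars} gives \eqref{z2} for $u=sf/\|sf\|$.
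\end{proof}

\begin{lemma}\label{models}
Let $\Sigma$ be $[-6,6]$ for type (I), $[0,6]$ for type (II), and any three-point set $\{0,\alpha,\beta\}$ for type (III). Fix either class of errors. There is $z_0\ne0$ with the following property. For all large $k$ there are an exact $\Sigma$-admissible pencil $M$ of size at most $k$, and a monic pencil $\tilde M$ differing from it by errors $O(\tau(k))$ in that class, such that $\det\tilde M$ vanishes only at $z_0$ and $\overline{z_0}$.
\end{lemma}
\begin{proof}
\emph{Type (I).} Take $Z,u$ from Lemma~\ref{avg} with $\omega=i$, so that $(\Im Z)u=O(N^{-2})$. Put $B=\Re Z$ and $b=Bu=Zu+O(N^{-2})$. By \eqref{z2}, the vectors $b,Zu,Z^*u$ are $O(N^{-1})$, and $Zb,Z^*b$ are $O(N^{-2})$. The Hermitian operator
\[
X=-2\big(bu^*+ub^*-\langle b,u\rangle uu^*\big)
\]
therefore satisfies $Xu=-2b$, $X=O(N^{-1})$ and $ZX,Z^*X=O(N^{-2})$. Let
\[
W=\begin{pmatrix}Z&X\\0&Z\end{pmatrix},\qquad
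B_1=\Re W=\begin{pmatrix}B&X/2\\X/2&B\end{pmatrix},\qquad
w=\frac1{\sqrt2}\begin{pmatrix}u\\u\end{pmatrix}.
\]
Then $B_1w=0$. Up to $O(N^{-2})$ we have $W^*W=Z^*Z\oplus Z^*Z$ and $B_1^2=B^2\oplus B^2$. By \eqref{z1} there is $h=O(N^{-2})$ such that $B_0:=W^*W+h\ge B_1^2$, and then $B_0w=O(N^{-2})$. The matrix
\begin{equation}\label{dil}
H=\begin{pmatrix}B_1&G\\G&0\end{pmatrix},\qquad G=(B_0-B_1^2)^{1/2},
\end{equation}
has norm at most $6$ for large $N$. So $B_0-2zB_1+z^2$ is $\Sigma$-admissible, and Lemma~\ref{round} provides $M$. Take $\tilde M=M_W$, $z_0=i$, and $N$ comparable to $k$.

\smallskip
\emph{Type (II).} Take $Z,u$ from Lemma~\ref{avg} with $\omega=1$, and put $B=\Re Z$. From $\|Z-1\|\le1$ we get $Z^*Z\le2B$ and $0\le B\le2$. Let $h=(6\pi/N)^2\le1$, $B_1=B+h$ and $B_0=Z^*Z+6h$. By \eqref{z1},
\[
B_1^2\le B^2+5h\le B_0\le6B_1.
\]
With $G=(B_0-B_1^2)^{1/2}$, form the block row $J=(B_1^{1/2},\ B_1^{-1/2}G)$ and put $H=J^*J$. The first block row of $H$ is $(B_1,\ G)$, so $H$ and $H^2$ compress to $B_1$ and $B_0$. Also $JJ^*=B_1^{-1/2}B_0B_1^{-1/2}\le6$, so $0\le H\le6$. Since $B_0u,B_1u=O(N^{-2})$, Lemma~\ref{round} provides $M$. Take $\tilde M=M_Z$, $z_0=1$, and $N$ comparable to $k/\log k$.

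\smallskip
\emph{Type (III), Hermitian errors.} Let $S$ be the nilpotent shift on $\C^k$, $u=k^{-1/2}(1,\dots,1)$ and $\varrho=1-k^{-1/8}$. Both $\|S^ju-u\|$ and $\|S^{*j}u-u\|$ are at most $jk^{-1/2}$. Hence, for a fixed power series $f$ with bounded coefficients,
\begin{equation}\label{toe}
f(\varrho S)u=f(\varrho)u+O(k^{-1/4}),\qquad
f(\varrho S)^*u=\overline{f(\varrho)}u+O(k^{-1/4}).
\end{equation}
Label the points so that $p:=1/\beta<q:=1/\alpha$. Put $c=(p+q)/2$, $r=(q-p)/2$ and
\[
g(w)=c+ir\Big(2-\frac2\pi\log(1-w)\Big).
\]
In the unit disc, $p<\Re g<q$ and $\Im g>r$. The Toeplitz matrix $X=g(\varrho S)$ therefore satisfies $p\le\Re X\le q$ and $\Im X\ge r$. Let $Z=X^{-1}$. The matrices
\begin{gather*}
P_\alpha=\frac{q^2}{2r}Z^*(\Re X-p)Z,\qquad
P_\beta=\frac{p^2}{2r}Z^*(q-\Re X)Z,\\
P_0=Z^*\big((X-c)^*(X-c)-r^2\big)Z
\end{gather*}
are non-negative, and direct calculation gives
\[
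P_0+P_\alpha+P_\beta=I,\quad\alpha P_\alpha+\beta P_\beta=\Re Z,\quad
\alpha^2P_\alpha+\beta^2P_\beta=Z^*Z.
\]
The isometry $v\mapsto(P_0^{1/2}v,P_\alpha^{1/2}v,P_\beta^{1/2}v)$ and $H=0\oplus\alpha I\oplus\beta I$ show that $M_Z$ is $\Sigma$-admissible. Its roots are $z_0=1/g(0)$ and $\overline{z_0}$.

Now $\Re g(\varrho)=c$, and $\Im g(\varrho)$ is comparable to $\log k$. So $|1/g(\varrho)|^2$ and $\Re(1/g(\varrho))$ are both $O((\log k)^{-2})$. By \eqref{toe} for the bounded function $1/g$, the same bound holds for $Z^*Zu$ and $(\Re Z)u$. Lemma~\ref{round} gives an exact admissible pencil $M'$ within $O((\log k)^{-2})$ of $M_Z$, as required.

\smallskip
\emph{Type (III), arbitrary errors.} We gain one more logarithm from the phenomenon, found by Kahan \cite{ka}, that a nilpotent matrix can lie within $O(1/\log k)$ of a Hermitian matrix of norm one. The Toeplitz matrix $W_0=-\log(I-\varrho S)$ is strictly triangular, with $\|\Im W_0\|\le\pi/2$ and $\Re W_0\ge-\log2$. By \eqref{toe}, the largest eigenvalue $\mu$ of $\Re W_0$ is at least $\frac18\log k-1$ for large $k$. Let $W=W_0/\mu$ and let $T$ be the positive part of $\Re W$. Then $0\le T\le I$, $1\in\Spec(T)$ and $\|W-T\|=O(1/\log k)$. Put
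\[
M=I\otimes M_Z+T\otimes(M'-M_Z),\qquad
\tilde M=I\otimes M_Z+W\otimes(M'-M_Z).
\]
In an eigenbasis of $T$, the pencil $M$ is a direct sum of convex combinations of $M_Z$ and $M'$, and one summand is $M'$. So $M$ is admissible and exact. The pencil $\tilde M$ is block triangular with diagonal blocks $M_Z$, and its distance from $M$ is $O((\log k)^{-3})$. These pencils have size $k^2$, so it remains to replace $k$ by $\lfloor\sqrt k\rfloor$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}]
Part (a) follows from Theorem~\ref{main}(a)--(c) with $d$ fixed, because $m\le n$ and both $\ell$ and $m/\ell$ increase with $m$.

For (b), note that a real affine change of variable preserves (H) and the class of the errors, and changes their size by at most a constant factor. We may thus assume that $\lambda=0$ and $\Sigma\subset\Spec_\ess(A)$, with $\Sigma$ as in Lemma~\ref{models}. Let $\phi_1,\phi_2,\dots$ be an orthonormal basis of $\ker A$. Choose positive integers $\nu_n\le\sqrt n$ increasing to $\dim\ker A$ so slowly that $\nu_n^2\tau(n)=o(\gamma_n)$. For $k=\lfloor n/\nu_n\rfloor$ we then have $\tau(k)=o(\gamma_n)$.

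Take the direct sum of $\nu_n$ copies of each pencil in Lemma~\ref{models}. Bring the size up to $n$ by adding scalar summands $(z-t_0)^2$ to both, with $t_0\in\Sigma\setminus\{0\}$ fixed. The resulting pencils $M$ and $\tilde M$ are at distance $o(\gamma_n)$, and $\det\tilde M$ has no zero in $|z|<\delta:=\min\{|z_0|,|t_0|\}$. The pencil $M$ comes from a Hermitian matrix $H$ with spectrum in $\Sigma$, and from a space $\cK$ containing $\nu_n$ orthonormal null vectors of $H$.

Extend these null vectors to an orthonormal eigenbasis of $H$, and map them to $\phi_1,\dots,\phi_{\nu_n}$. Map each further basis vector, with eigenvalue $t$, to a unit vector in the range of $\mathbf 1_{(t-h,t+h)}(A)$ orthogonal to all previous images. This is possible because $t\in\Spec_\ess(A)$. We obtain an isometry $J$ with $\|AJ-JH\|\to0$ as $h\to0$. For sufficiently small $h=h_n\le1$, the pencil of $A$ on $\cL_n=J\cK$ is within $\gamma_n/2$ of $M$. For large $n$ it therefore differs from $\tilde M$ by errors of the prescribed class and of norm at most $\gamma_n$.

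Finally, $\phi_1\in\cL_n$, and $\Pi_nu\to u$ for all $u\in\ker A$. All the $\cL_n$ lie in one spectral subspace on which $A$ is bounded, so (H) holds.
\end{proof}

\section{Case Study}\label{sec4}

Let $\mathcal H=L^2[-\pi,\pi]$ with Fourier basis $(e_j)$, let $\cL_n$ be spanned by the $e_j$ with $|j|\le k$, where $n=2k+1$, and let
\[
A\phi=a\phi+\langle\phi,e_0\rangle e_0
\]
for a bounded real function $a$. Suppose that $a$ equals a constant $\lambda$ on an interval. Any non-zero smooth function of mean zero supported in that interval is an eigenfunction. So $\lambda$ has infinite multiplicity, and $F_{\cL_n}(\lambda)=O(n^{-s})$ for every $s$. Let the errors be bounded by $\gamma_n$. If $\gamma_n=o(n^{-2})$, then Theorem~\ref{main}(a) gives solutions of \Qt{} with
\[
|\zeta_n-\lambda|=O(n^{-s}+n\sqrt{\gamma_n})\qquad\text{for every }s,
\]
even when $\lambda$ is embedded in continuous spectrum.

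The experiments in \cite[Section~4]{bs1} take for $a$ the indicator function of $[0,\pi)$. The spectrum then consists of the discrete eigenvalues $1\pm\sqrt2/2$, which are covered by \cite[Theorem~5]{bs1}, and the points $0$ and $1$, which are not. Theorem~\ref{main}(c) applies at these two points and gives
\[
|\zeta_n-\lambda|=O\big(n^{-s}+\sqrt{\gamma_n\log n}\big)\qquad\text{if }\gamma_n=o((\log n)^{-3}).
\]
For Hermitian errors it suffices that $\gamma_n=o((\log n)^{-2})$, and the bound improves to $O(n^{-s}+\sqrt{\gamma_n})$. Under these conditions the perturbed method approximates the whole spectrum of this operator.

\end{document}
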